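# Transcendental and Non-Computable Hölder Exponents in Polynomial Bang-Bang Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which numbers can be the sharp exponent of Hölder Strong Metric sub-Regularity (HSMs-R) of the optimality map of a control-affine problem with polynomial data, under the growth and switching conditions of Domínguez Corella and Veliov. We answer this in the range $(0,1/6]$, with no restriction on dimension or degree, both for the $L^1$-metric and for their bang-bang metric $d^*$. With real coefficients, every number in this range occurs. With rational coefficients, the numbers in this range that occur are exactly the lower limits of computable sequences of rationals. The exponent can therefore be transcendental, or not computable at all. This happens already for $\dot x=u$ with $u$ in a cube, and it can happen for $d^*$ while the $L^1$-exponent is the reciprocal of an integer.

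## 1 Introduction

We study the control-affine problem
$$
\min_{u\in\mathcal U}\Big\{J(u):=l(x(T))+\int_0^T\big[w(t,x(t))+\langle s(t,x(t)),u(t)\rangle\big]\,dt\Big\},\tag{1}
$$
$$
\dot x(t)=a(t,x(t))+B(t,x(t))u(t),\qquad x(0)=x_0,\tag{2}
$$
where $x(t)\in\mathbb R^n$ and $\mathcal U$ consists of the measurable functions $u:[0,T]\to U\subset\mathbb R^m$.

**Assumption 1.** The set $U$ is the convex hull of finitely many points, and $l,w,s,a,B$ are polynomials.

We call the problem *rational* if $T$, $x_0$, the vertices of $U$ and all coefficients are rational. With $H:=w+\langle s,u\rangle+\langle p,a+Bu\rangle$, the Pontryagin system reads $0\in\Phi(x,p,u)$, where
$$
\Phi(x,p,u):=\big(a+Bu-\dot x,\ \ x(0)-x_0,\ \ \dot p+\nabla_xH,\ \ p(T)-\nabla l(x(T)),\ \ \nabla_uH+N_{\mathcal U}(u)\big)
$$
is the *optimality map*. Here $N_{\mathcal U}(u)$ is the set of bounded measurable selections of the normal cones $N_U(u(t))$.

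**Definition 1.** A set-valued map $\Phi$ from a metric space $\mathcal Y$ to a normed space $\mathcal Z$, with $0\in\Phi(\hat y)$, is HSMs-R at $\hat y$ with exponent $\theta\in(0,1]$ if, for some $\kappa$,
$$
d_{\mathcal Y}(y,\hat y)\le\kappa\|z\|^\theta
$$
for all $y$ close enough to $\hat y$ and all sufficiently small $z\in\Phi(y)$. The supremum of these $\theta$ is the *sharp exponent*.

The exponent governs the error estimates that can be derived from sub-regularity; see [8]. For linear and linear-quadratic bang-bang problems, the known exponents are $1/k$, where $k$ is a controllability index or the order of a zero of the switching function [1, 15, 16]. Conditions for exponent one in non-linear problems are given in [14]. Domínguez Corella and Veliov [9] introduced a non-linear growth condition with a parameter $\nu\ge1$. They also introduced a metric $d^*$ adapted to bang-bang controls, which is used in the analysis of Model Predictive Control [2]. They obtained the exponent $1/\nu$ in $L^1$ and $1/\nu^2$ in $d^*$.

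The theory in [9] allows any real $\nu\ge1$, but in its example $\nu$ is an integer. So which exponents actually occur for polynomial data? For semi-algebraic maps in finite dimensions the sharp exponent is rational, like a Łojasiewicz exponent [5]. One might expect the same here, because the reference control has finitely many switchings and the switching function has zeros of integer order. We show that this expectation is wrong. Under the conditions of [9], our results are as follows.

(i) A number in $(0,1/6]$ is the sharp exponent of some rational problem if and only if it is the lower limit of a computable sequence of rationals. This holds for each of the two metrics. With real coefficients, all numbers in $(0,1/6]$ occur.

(ii) Each of these numbers is the $d^*$-exponent of a problem whose $L^1$-exponent is the reciprocal of an integer. Thus the complexity of the $d^*$-exponent need not be inherited from $L^1$.

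It has long been known that optimal cost functions need not be subanalytic [11], but we know of no earlier description of the possible sub-regularity exponents. The form of our answer is modelled on the description of growth invariants of subshifts by Hochman and Meyerovitch [10, 13]. The proof borrows two ideas from the theory of computation: simulating a discrete system by a continuous one with alternately frozen registers [3, 6], and encoding Diophantine equations by matrix products [4]. Our task is to enforce such a simulation by a cubic cost, with two-sided estimates precise enough to determine the exponent, and without violating the conditions of [9].

## 2 The main result

Fix a solution $\hat y=(\hat x,\hat p,\hat u)$ of $0\in\Phi(y)$. For $u\in\mathcal U$ close to $\hat u$ in $L^1$, let $x[u]$ and $p[u]$ solve the state and adjoint equations. Put
$$
\sigma[u]:=B(\cdot,x[u])^\top p[u]+s(\cdot,x[u]),\qquad \hat\sigma:=\sigma[\hat u],\qquad
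F(u):=\int_0^T\langle\sigma[u],u-\hat u\rangle\,dt .
$$
Let $E$ be the set of unit directions of the edges of $U$. The next two conditions are those of [9].

**Assumption 2.** For some $\nu\ge1$ and $\gamma_0>0$, we have $F(u)\ge\gamma_0\|u-\hat u\|_1^{\nu+1}$ for all $u\in\mathcal U$ in an $L^1$-neighbourhood of $\hat u$.

**Assumption 3.** With the same $\nu$ and some $\mu>0$: if $e\in E$ and $\langle\hat\sigma(t_0),e\rangle=0$, then $|\langle\hat\sigma(t),e\rangle|\ge\mu|t-t_0|^\nu$ for all $t\in[0,T]$ near $t_0$.

The set $Z$ of all such zeros $t_0$ is finite, and $\hat u$ equals a vertex of $U$ on each component of $[0,T]\setminus Z$. We exclude the trivial case $Z=\emptyset$. The metric of [9] is
$$
d^*(u_1,u_2):=\inf\{\varepsilon>0:\ u_1=u_2\text{ a.e. outside }Z+[-\varepsilon,\varepsilon]\}.
$$
We regard $\Phi$ as a map from $\mathcal Y=W^{1,1}\times W^{1,1}\times\mathcal U$ to $\mathcal Z=L^1\times\mathbb R^n\times L^1\times\mathbb R^n\times L^\infty$. Its sharp exponent is denoted by $\theta_1$ when $\mathcal U$ carries the $L^1$-metric, and by $\theta^*$ when $\mathcal U$ carries $d^*$. Theorem 1 of [9] and its proof give $\theta_1\ge1/\nu$ and $\theta^*\ge1/\nu^2$. (The global Lipschitz hypothesis of [9] is met after cutting off the data outside a large ball.)

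Following [18], let $\Sigma_2$ be the set of real numbers $\liminf_i\vartheta_i$, where $(\vartheta_i)$ is a sequence of rationals produced by an algorithm. This countable set contains all computable numbers. It also contains numbers that are not even limits of computable sequences.

All the problems we construct have the form
$$
J(u)=l(x(1))+\int_0^1\langle s(t,x),u\rangle\,dt,\qquad \dot x=u,\quad x(0)=0,\quad u(t)\in[0,1]^n.\tag{3}
$$

**Theorem 1.**

(a) *For every rational problem satisfying Assumptions 1–3, both $\theta_1$ and $\theta^*$ belong to $\Sigma_2$.*

(b) *For every $\theta\in(0,1/6]$ there is a problem (3) satisfying Assumptions 1–3 with $\theta_1=\theta$. For this problem, the inequality of Assumption 2 holds for every $\nu>1/\theta$ and for no $\nu<1/\theta$.*

(c) *For every $\theta\in(0,1/6]$ there is a problem (3) satisfying Assumptions 1–3 with $\theta^*=\theta$ and $\theta_1=1/k$, where $k=\lfloor1/(2\theta)\rfloor+1$.*

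*In (b) and (c), $\hat u=0$ is the only extremal control, and the problem can be chosen rational if $\theta\in\Sigma_2$.*

The bound $1/6$ comes from the construction, which also uses many controls. We do not classify the exponents above $1/6$, nor those of single-input problems.

## 3 Proof of the theorem

We need five lemmas. Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ is the sum of absolute values, and $0\in\mathbb N$. The letters $c,C$ denote positive constants that may change from line to line.

Define the *residual* of a control by
$$
\delta(u):=\operatorname*{ess\,sup}_t\ \operatorname{dist}\big(-\sigma[u](t),N_U(u(t))\big).
$$
The definition of the normal cone gives
$$
F(u)\le\delta(u)\,\|u-\hat u\|_1.\tag{4}
$$

**Lemma 1.** *Let $d(u)$ stand for either $\|u-\hat u\|_1$ or $d^*(u,\hat u)$. In the corresponding metric, $\Phi$ is HSMs-R with exponent $\theta\in(0,1]$ if and only if $d(u)\le C\delta(u)^\theta$ whenever $d(u)$ is small enough.*

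*Proof.* Since $Z$ is finite, $\|u-\hat u\|_1\le Cd(u)$. By Grönwall's inequality, $y=(x[u],p[u],u)$ satisfies $d(u)\le d_{\mathcal Y}(y,\hat y)\le Cd(u)$. Moreover, $\Phi(y)$ contains an element of norm $\delta(u)$. This proves necessity, since the estimate is trivial when $\delta(u)$ is not small.

Conversely, let $z\in\Phi(x,p,u)$ be small, with $(x,p,u)$ near $\hat y$. Grönwall's inequality gives $\|x-x[u]\|_{1,1}+\|p-p[u]\|_{1,1}\le C\|z\|$, and hence $\delta(u)\le C\|z\|$. Sufficiency follows. $\square$

For problem (3), the switching function is the gradient of $J$:
$$
\sigma_i[u](t)=\nabla_iJ(u)(t)=s_i(t,x(t))+\partial_il(x(1))+\int_t^1\langle\partial_is(t',x(t')),u(t')\rangle\,dt'.\tag{5}
$$
Thus, for $\hat u=0$, the number $F(u)$ is the derivative of $\lambda\mapsto J(\lambda u)$ at $\lambda=1$. We also use two properties of the cube:

- $\sigma_i[u]\le\delta(u)$ a.e. on $\{u_i>0\}$.
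- If, for all $i$, we have $\sigma_i[u]\ge-\varepsilon$ everywhere and $\sigma_i[u]\le\varepsilon$ a.e. on $\{u_i>0\}$, then $\delta(u)\le\sqrt n\,\varepsilon$.

### Matrix programs

A *program* consists of $D\times D$ matrices $M_1,\dots,M_K$, a vector $X^0\in\mathbb R^D$, and a coordinate projection $R$ that annihilates the first coordinate. For a word $\omega=(j_1,\dots,j_N)$, write $|\omega|=N$ and $M_\omega=M_{j_N}\cdots M_{j_1}$. We require:

- (P1) $\sum_{N\ge0}\max_{|\omega|=N}\|M_\omega\|<\infty$.
- (P2) The first coordinate of $M_\omega X^0$ is $2^{-|\omega|}$.
- (P3) The numbers $\eta_N:=\min_{|\omega|=N}|RM_\omega X^0|$ are positive, and
$$
\alpha:=1+2\limsup_{N\to\infty,\ 3\mid N}\frac{\log_2(1/\eta_N)}N\in(3,\infty).
$$

We call $\alpha$ the *order* of the program.

**Lemma 2.** *Every $\alpha>3$ is the order of a program. If $\alpha$ is the upper limit of a computable sequence of rationals, the program can be chosen with rational entries.*

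*Proof.* For $0<\varrho<1/2$, the program
$$
K=1,\qquad M_1=\operatorname{diag}(1/2,\varrho),\qquad X^0=(1,1),\qquad R=\operatorname{diag}(0,1)\tag{6}
$$
has order $1+2\log_2(1/\varrho)$. This proves the first claim.

For the second, we use Matiyasevich's theorem on single-fold exponential Diophantine representations [12] (see also [7]). It states that for every computably enumerable set $A\subset\mathbb N^3$ there is an integer polynomial $\Pi$ such that
$$
\Pi(\mathbf a,z_1,\dots,z_L,2^{z_1},\dots,2^{z_L})=0
$$
has exactly one solution $z\in\mathbb N^L$ if $\mathbf a\in A$, and none otherwise.

Choose an integer $b>(\alpha-3)/2$ and computable sequences of integers $0<p_i<q_i$ with $\limsup p_i/q_i=(\alpha-3)/(2b)$. Apply the theorem to $A=\{(i,p_i,q_i):i\in\mathbb N\}$. Put $K=2L+5$, and write the points of $\mathbb N^K$ as $\mathbf n=(n_1,n_2,\mathbf n')$, with $\mathbf n'=(i,p,q,z,z')$. Consider the functions
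$$
\Pi(i,p,q,z,z'),\qquad z_j'2^{-z_j}-1\quad(1\le j\le L),\qquad n_1-3p|\mathbf n'|_1,\qquad|\mathbf n|_1-3q|\mathbf n'|_1 .
$$
They have exactly one common zero for each $i$. At this zero, $|\mathbf n|_1\ge i$ is a multiple of $3$, and $n_1/|\mathbf n|_1=p_i/q_i$.

At every other point, one of the functions has modulus at least $1/(2+2|\mathbf n|_1)$. This is clear for the integer-valued ones. A non-zero value of $z_j'2^{-z_j}-1$ has modulus at least $1/2$ if $2^{z_j}\ge2z_j'$, and at least $2^{-z_j}>1/(2z'_j)$ otherwise.

Let $f$ be the vector of these functions with the further component $2^{-bn_1}$ appended. Then $f$ never vanishes, and
$$
\limsup_{N\to\infty,\ 3\mid N}\ \frac1N\max_{|\mathbf n|_1=N}\log_2\frac1{|f(\mathbf n)|}=b\limsup_i\frac{p_i}{q_i}=\frac{\alpha-3}2.\tag{7}
$$

The constant $1$ and all shifts of the components of $f$ span a finite-dimensional space over $\mathbb Q$, whose elements grow at most polynomially. Since $\inf|f|=0$, the constant $1$ is not a linear combination of the components of $f$. So the space has a basis $\varphi=(\varphi_1,\dots,\varphi_D)$ in which $\varphi_1=1$ and $\varphi_2,\dots,\varphi_{D'}$ have the same span as the components of $f$. Let $R$ project onto the coordinates $2,\dots,D'$, so that $c|f|\le|R\varphi|\le C|f|$.

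Set $X^0=\varphi(0)$, and define rational matrices by $\varphi(\mathbf n+e_j)=2M_j\varphi(\mathbf n)$. If $\omega$ contains each letter $j$ exactly $n_j$ times, then
$$
M_\omega\varphi(\mathbf m)=2^{-|\omega|}\varphi(\mathbf m+\mathbf n)\qquad\text{for all }\mathbf m\in\mathbb N^K.
$$
Finitely many of the vectors $\varphi(\mathbf m)$ span $\mathbb R^D$, so (P1) follows. Taking $\mathbf m=0$ gives (P2) and, by (7), also (P3) with order $\alpha$. $\square$

### A cubic functional that runs a program

Fix a program of order $\alpha$ and an integer
$$
\Lambda\ge2+2\sum_{N\ge0}\max_{|\omega|=N}|M_\omega X^0|_1 .
$$
Put $r_N:=2^{-N}/\Lambda$. The state $x$ has $n=2+3K+6D$ components: scalars $x_{\rm L}$, $x_{\rm I}$ and $x_{q,j}$, and vectors $x_q^\pm\in\mathbb R^D$. Here $1\le j\le K$, and $q$ is always read modulo $3$. The components of $u=\dot x$ are named in the same way.

With $\iota_0=1$ and $\iota_1=\iota_2=0$, define the linear forms
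$$
S:=\text{sum of all components of }x,\qquad \chi_q:=\sum_jx_{q,j},\qquad \xi_q:=\iota_qx_{\rm L}+\chi_{q-1}-2\chi_q,
$$
$$
P:=\xi_0+\xi_1+\xi_2=x_{\rm L}-\chi_0-\chi_1-\chi_2,\qquad X_q:=\iota_qx_{\rm L}X^0+x_q^+-x_q^- .
$$
We write $S(t)$ for $S(x(t))$, and similarly for the other forms. For bounded measurable $u\ge0$ on $[0,1]$, with $x(0)=0$, set
$$
\begin{aligned}
G(u):=S(1)\,Q(x(1))+\int_0^1\Big[&(S-x_{\rm L})^2u_{\rm L}+\sum_q\xi_q^2\,|u_q^++u_q^-|_1\\
&+\sum_{q,j}\big(\xi_{q-1}^2+|X_{q+1}-M_jX_q|^2\big)u_{q,j}\Big]dt,
\end{aligned}
$$
where
$$
Q:=(S-\Lambda x_{\rm L})^2+\xi_1^2+\xi_2^2+(P-X_0^{(1)})^2+|RX_0|^2
$$
and $X_0^{(1)}$ is the first coordinate of $X_0$.

One can think of $\xi$ as a token that circulates among three nodes and is halved at each move. The register $X_q$ can be rewritten at no cost while node $q$ is empty. A free move from $q$ to $q+1$ requires $X_{q+1}=M_jX_q$ for some $j$.

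The functional $G$ is non-negative and homogeneous of degree $3$, and it does not change when the curve $x$ is reparametrized. Call $u\ge0$ *normalized* if $|u(t)|_1=1$ a.e. Every control with $S(1)=1$ becomes normalized after reparametrization by $S$.

The integrand of $G$ has the form $\sum_iQ_i(x)u_i$, where the $Q_i$, like $Q$, are positive semi-definite quadratic forms. Such forms satisfy $|\nabla Q_i|\le C\sqrt{Q_i}$. Hence (5) and the Cauchy–Schwarz inequality give
$$
\nabla_iG(u)(t)\ge-C\sqrt{S(1)\,G(u)}.\tag{8}
$$

**Lemma 3.** *For each positive multiple $N$ of $3$, there is a normalized control with $P(1)=r_N$ and $G\le2^{-N}\eta_N^2$.*

*Proof.* Let $\omega=(j_1,\dots,j_N)$ attain $\eta_N$. Put $Y_i=\Lambda^{-1}M_{j_i}\cdots M_{j_1}X^0$ for $0\le i<N$, and $Y_N=\Lambda^{-1}(I-R)M_\omega X^0$.

First raise $x_{\rm L}$ to $1/\Lambda$. Then, for $i=0,\dots,N-1$, use $u^\pm_{i+1}$ to bring $X_{i+1}$ to $Y_{i+1}$, and afterwards raise $x_{i,j_{i+1}}$ by $r_{i+1}$. Before step $i$ we have $X_i=Y_i$, $\xi_i=r_i$ and $\xi_{i\pm1}=0$. So the integrand of $G$ vanishes except during the last move, which costs $r_N\Lambda^{-2}\eta_N^2$.

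By the choice of $\Lambda$, we now have $S\le1$. Raise $x_{\rm I}$ until $S=1$. Then $Q=0$, and it remains to normalize. $\square$

The next lemma is a converse: every control of small cost follows a run of the program, with an error independent of the length of the run.

**Lemma 4.** *There are $c_0,C_0>0$ with the following property. If $u$ is normalized, $r:=P(1)>0$ and $G(u)\le c_0r^3$, then for some $N\in3\mathbb N$*
$$
|r-r_N|+\eta_N\le C_0\sqrt{G(u)/r}\le r/4.\tag{9}
$$
*Consequently, for each $\alpha'>\alpha$ there is $C$ such that all $u\ge0$ satisfy*
$$
\max\{P(1),0\}^{\alpha'}\le C\,S(1)^{\alpha'-3}\,G(u).\tag{10}
$$

*Proof.* Write $G=G(u)$ and $\varepsilon=\sqrt{G/r}$. Since $r\le1$, for $c_0\le1$ we have
$$
G\le\sqrt G\le\varepsilon\le\sqrt{c_0}\,r,\qquad G/r^2\le\varepsilon .
$$
The constants in $O(\varepsilon)$ below depend only on the program and on $\Lambda$. We take $c_0$ small in terms of these constants. The terminal term of $G$ gives
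$$
\ell:=x_{\rm L}(1)=\Lambda^{-1}+O(\varepsilon),\qquad \xi_1(1),\ \ \xi_2(1),\ \ r-X_0^{(1)}(1),\ \ RX_0(1)=O(\varepsilon).\tag{11}
$$
In particular, $\ell\ge1/(2\Lambda)$. Also $\ell\ge r$, by the definition of $P$.

*The start.* The integral of $u_{\rm L}$ over $\{x_{\rm L}\ge\ell/2\}$ equals $\ell/2$. This set therefore contains a time $t_0$ at which $(S-x_{\rm L})^2\le2G/\ell$. All components of $x(t_0)$ other than $x_{\rm L}$ are then $O(\varepsilon)$, and $\xi_0(t_0)\ge\ell/2-O(\varepsilon)\ge r/3$.

Call $t$ *late* if $S(t)-x_{\rm L}(t)\ge\ell/8$. Every time after a late time is late, and the integral of $u_{\rm L}$ over the late times is at most $64G/\ell^2$. Since the $\chi_q$ are non-decreasing,
$$
x_{\rm L}(t)=\ell+O(\varepsilon)\quad\text{and}\quad P(t)\ge r-O(\varepsilon)\qquad\text{for late }t.\tag{12}
$$

*The moves.* Suppose $t_i$ has been defined and $\xi_i(t_i)\ge r/3$. If $\xi_i>r/8$ on $[t_i,1]$, put $N=i$ and $t_{N+1}=1$, and stop.

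Otherwise, let $t''$ be the first time after $t_i$ at which $\xi_i=r/8$, and let $t'$ be the last time before $t''$ at which $\xi_i=r/4$. Since $\dot\xi_i\ge-2\sum_ju_{i,j}$, we have $\int_{t'}^{t''}\sum_ju_{i,j}\,dt\ge r/16$. Hence there are a time $t_{i+1}\in[t',t'']$ and a letter $j_{i+1}$ such that
$$
\xi_{i-1}^2+|X_{i+1}-M_{j_{i+1}}X_i|^2\le16\varepsilon^2\qquad\text{at }t_{i+1}.\tag{13}
$$
The time $t_1$ is late, because $2\chi_0(t_1)\ge x_{\rm L}(t_1)-\xi_0(t_1)\ge\ell/4$. So $t_{i+1}$ is late as well, and (12) and (13) give
$$
\xi_{i+1}(t_{i+1})=(P-\xi_i-\xi_{i-1})(t_{i+1})\ge3r/4-O(\varepsilon)\ge r/3 .
$$
The construction can thus be continued. It stops after finitely many steps, because $\xi_i$ is $2$-Lipschitz and drops by at least $r/12$ during each completed step. Finally, $\xi_N(1)>r/8$, so (11) forces $3\mid N$.

*The registers.* For $0\le i\le N$ we have $\xi_i\ge r/8$ on $[t_i,t_{i+1}]$. On this interval, $x_i^+-x_i^-$ therefore changes by at most $64G/r^2=O(\varepsilon)$. Put $Y_i:=X_i(t_{i+1})$. By the choice of $t_0$ and by (11)–(13),
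$$
Y_0=\Lambda^{-1}X^0+O(\varepsilon),\qquad Y_i=X_i(t_i)+O(\varepsilon)=M_{j_i}Y_{i-1}+O(\varepsilon)\quad(1\le i\le N).
$$
By (P1), the propagated errors are summable. So, with $\omega=(j_1,\dots,j_N)$,
$$
X_0(1)=Y_N=\Lambda^{-1}M_\omega X^0+O(\varepsilon),
$$
uniformly in $N$. Now (11) and (P2) give the first inequality in (9). The second holds once $C_0\sqrt{c_0}\le1/4$.

By homogeneity, it suffices to prove (10) for normalized $u$ with $r=P(1)>0$. If $G>c_0r^3$, the claim is immediate. Otherwise, (9) and (P3) give
$$
G\ge cr\eta_N^2\ge cr\,2^{-N(\alpha'-1)}\ge cr^{\alpha'}.\qquad\square
$$

By (9), the values of $P(1)$ that can be reached cheaply cluster around the numbers $r_N$. This traps local minimizers, and these provide controls with small residual.

**Lemma 5.** *Let $3<\alpha'<\alpha$, and let $\psi_r$, $0<r<1$, be polynomials with $|\psi_r'|\le Cr^{(\alpha'+1)/2}$ on $[r/2,2r]$. Along some sequence $r\to0$ there are normalized controls $\bar u$, with final value $\bar P$ of $P$, and numbers $\lambda$, such that*
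$$
G(\bar u)=O(r^{\alpha'}),\qquad\bar P=r+O(r^{(\alpha'-1)/2}),\tag{14}
$$
$$
g_i(t):=\nabla_iG(\bar u)(t)+\psi_r'(\bar P)\,\partial_iP\ \ge\ \lambda\qquad\text{for all }i,t,\tag{15}
$$
*with equality in (15) a.e. on $\{\bar u_i>0\}$.*

*Proof.* By (P3) and Lemma 3, for infinitely many $r=r_N$ with $3\mid N$ there is a normalized control with $P(1)=r$ and $G\le Cr^{\alpha'}$.

Let $\bar u$ minimize $G+\psi_r(P(1))$ among the normalized controls with $P(1)\in[r/2,2r]$. It exists because this set is weakly compact in $L^2$ and the functional is weakly continuous on it. Comparing the two controls, we get
$$
G(\bar u)\le Cr^{\alpha'}+Cr^{(\alpha'+1)/2}|\bar P-r|.\tag{16}
$$
The right-hand side is $o(r^3)$, so Lemma 4 applies to $\bar u$. It yields $N'\in3\mathbb N$ with $r_{N'}\in[3r/8,5r/2]$, which forces $N'=N$. Thus $|\bar P-r|\le C\sqrt{G(\bar u)/r}$. Substituting this in (16) proves (14). In particular, the constraint on $P(1)$ is inactive for small $r$.

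By reparametrization, $\bar u$ is also a minimizer among all bounded $u\ge0$ with $S(1)=1$ and $P(1)\in[r/2,2r]$. Differentiating along segments gives
$$
\int_0^1\langle g,u\rangle\,dt\ \ge\ \lambda:=\int_0^1\langle g,\bar u\rangle\,dt
$$
for every bounded $u\ge0$ with $S(1)=1$. The function $g$ is continuous, so concentrating $u$ in one component near one time gives (15). The assertion about equality then follows from the definition of $\lambda$. $\square$

For $0<h<1$, define $u^h(t)=\bar u(t/h)$ on $[0,h]$ and $u^h(t)=0$ afterwards. This control takes values in $[0,1]^n$ and satisfies
$$
S(1)=h,\qquad P(1)=h\bar P,\qquad G(u^h)=h^3G(\bar u),\qquad\nabla G(u^h)(t)=h^2\nabla G(\bar u)(\min\{t/h,1\}).\tag{17}
$$

### Proof of Theorem 1

In parts (b) and (c), we define $\alpha$ as a decreasing fractional-linear function of $\theta$ with rational coefficients. If $\theta\in\Sigma_2$, we may confine its defining sequence to a small rational interval around $\theta$. Then $\alpha$ is the upper limit of a computable sequence, and Lemma 2 makes the problem rational. In both parts we show that $F(u)>0$ for all admissible $u\ne0$. By (4), zero is then the only extremal control.

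*Part (b).* Put $\alpha=1/\theta-2\ge4$ and $b=\lfloor\alpha\rfloor-1$. Then $b\ge3$ and
$$
b+1\le\alpha<b+2\le2b-1 .
$$
Take a program of order $\alpha$ and define
$$
J(u)=G(u)+W(S(1),P(1))+\int_0^1t^{b+4}|u|_1\,dt,\qquad
W(S,P)=\frac{S^bP^2}{b+2}-\frac{2S^{b+2}P}{b+3}+\frac{S^{b+4}}{b+4}.
$$
At $\hat u=0$, every component of $\hat\sigma$ equals $t^{b+4}$. With $S$ and $P$ evaluated at $t=1$,
$$
F(u)=3G(u)+S^b(P-S^2)^2+\int_0^1t^{b+4}|u|_1\,dt.\tag{18}
$$

Let $\alpha'>\alpha$. If $P\le S^2/2$, then $F\ge S^{b+4}/4\ge cS^{\alpha'+3}$, since $S$ is bounded. If $P>S^2/2$, then (10) gives $F\ge cS^{\alpha'+3}$ as well. So the inequality of Assumption 2 holds on all of $\mathcal U$ for every $\nu>\alpha+2=1/\theta$. In particular, Assumptions 2 and 3 hold with $\nu=b+4$. By (4) and Lemma 1, $\theta_1\ge\theta$.

Now let $3<\alpha'<\alpha$, and set $\psi_r(P)=r^{-3}W(r,rP)$. On $[r/2,2r]$ we have $|\psi_r'|\le Cr^b\le Cr^{(\alpha'+1)/2}$. Take $\bar u$ from Lemma 5, and let $u=u^h$ with $h=r$. By (15) and (17),
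$$
\sigma_i[u](t)-t^{b+4}\ \ge\ \lambda':=r^2\lambda+\partial_SW(r,r\bar P),
$$
with equality a.e. on $\{u_i>0\}\subset[0,r]$. Integrating against $u$, and using (18) and (14), we obtain
$$
r\lambda'=3r^3G(\bar u)+r^{b+2}(\bar P-r)^2\in[0,Cr^{\alpha'+3}].
$$
Hence $\delta(u)\le Cr^{\alpha'+2}$, while $cr\le\|u\|_1\le r$. Letting $r\to0$ and then $\alpha'\uparrow\alpha$ gives $\theta_1\le\theta$. By (4), this also rules out Assumption 2 for $\nu<1/\theta$.

*Part (c).* Here $k\ge4$, and $\beta:=2k\theta$ lies in $(1,k/(k-1)]$. Take a program of order $\alpha=(k-2)/(\beta-1)\ge6$. For $\alpha'$ near $\alpha$, write $\beta'=1+(k-2)/\alpha'$.

Add one more control $v\in[0,1]$, with state $\dot\zeta=v$. The quantities $S$, $P$ and $G$ do not involve it. Define
$$
J(u,v)=G(u)+S(1)^{k+1}+3^k\zeta(1)^2+\int_0^1\big[t^k|u|_1+t^{k-3}(t^2-P(t))^2v\big]dt .
$$
At zero we have $\hat\sigma=(t^k,\dots,t^k,t^{k+1})$, so $Z=\{0\}$.

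The last term of $J$ contributes $\int_0^1t^{k-3}(t^2-P)(t^2-3P)v\,dt$ to $F$. The coefficient of $v$ is negative only where $P<t^2<3P$. There it is at least $-(3P)^{(k-3)/2}P^2\ge-3^{k/2}S(1)^{(k+1)/2}$. Since
$$
3^{k/2}S(1)^{(k+1)/2}\zeta(1)\le S(1)^{k+1}+3^k\zeta(1)^2,
$$
we obtain
$$
F(u,v)\ge3G(u)+kS(1)^{k+1}+3^k\zeta(1)^2+\int_0^1t^k|u|_1\,dt.\tag{19}
$$
Thus $F\ge c\|(u,v)\|_1^{k+1}$. It follows that $\theta_1\ge1/k$, and that Assumptions 2 and 3 hold with $\nu=k+1$.

We next show that $\theta^*\ge\theta$. Let $\alpha'>\alpha$, and let $(u,v)$ have residual $h^k$ with $0<h\le1$. From (4), (19) and (10),
$$
S(1)\le Ch,\qquad G(u)+\int_0^1t^k|u|_1\,dt\le Ch^{k+1},\qquad P(1)\le Ch^{\beta'}.
$$
For a.e. $t$ with $v(t)>0$, the last component of the switching function satisfies
$$
\sigma_v(t)=t^{k-3}(t^2-P(t))^2+2\cdot3^k\zeta(1)\le h^k .
$$
In particular, $\zeta(1)\le h^k$, which is also true if $v=0$. At such a time $t$, either $P(t)\le t^2/2$ and hence $t^{k+1}\le4h^k$, or
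$$
t^2/2<P(t)\le P(1)+\int_t^1|u|_1\,dt'\le Ch^{\beta'}+Ch^{k+1}t^{-k}.
$$
For a.e. $t$ with $u_i(t)>0$, formulas (5) and (8) give
$$
h^k\ge\sigma_i(t)\ge t^k-Ch^{(k+2)/2}-C\zeta(1).
$$
Altogether, almost every $t$ with $(u,v)(t)\ne0$ satisfies
$$
t^2\le C\big(h^{\beta'}+h^{2k/(k+1)}+h^{2(k+1)/(k+2)}+h^{1+2/k}\big)\le Ch^{\beta'},
$$
because the last three exponents are at least $k/(k-1)>\beta'$. Therefore $d^*((u,v),0)\le C\delta(u,v)^{\beta'/(2k)}$. Letting $\alpha'\downarrow\alpha$ gives $\theta^*\ge\theta$.

For the reverse inequalities, take $\alpha'\in(3,\alpha)$ so close to $\alpha$ that $\beta'<2$. Apply Lemma 5 with $\psi_r=0$. By homogeneity, $\lambda=3G(\bar u)\in[0,Cr^{\alpha'}]$. Set
$$
h=r^{\alpha'/(k-2)},\qquad u=u^h,\qquad t_*=\sqrt{h\bar P},\qquad v=\mathbf 1_{[t_*,\,t_*+h^k]}.
$$
Then $t_*=(1+o(1))h^{\beta'/2}>h$ for small $r$, and $P(t)=t_*^2$ for $t\ge h$. So $\sigma_v\ge0$ everywhere, and $\sigma_v=O(h^k)$ where $v>0$.

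By (17), the other components are
$$
\sigma_i(t)=t^k+h^2g_i(\min\{t/h,1\})+O(h^k).
$$
Since $0\le h^2\lambda\le Ch^k$, Lemma 5 gives $\sigma_i\ge-Ch^k$ everywhere and $\sigma_i\le Ch^k$ a.e. on $\{u_i>0\}$. Hence
$$
\delta(u,v)\le Ch^k,\qquad ch\le\|(u,v)\|_1\le Ch,\qquad d^*((u,v),0)=t_*+h^k .
$$
Letting $r\to0$ gives $\theta_1\le1/k$ and $\theta^*\le\beta'/(2k)$. Finally, let $\alpha'\uparrow\alpha$.

*Part (a).* Let $d(u)$ be as in Lemma 1, and let $\theta$ be the corresponding sharp exponent. Consider only integers $k$ so large that the trajectories with $d(u)<1/k$ exist and stay in a fixed ball. Let $A_k$ consist of all rationals $\vartheta>1$ and of the rationals $\vartheta\in(0,1]$ for which some $u\in\mathcal U$ satisfies
$$
\delta(u)^\vartheta<d(u)<1/k.\tag{20}
$$
The sets $A_k$ are closed upwards in $\mathbb Q$ and decrease with $k$. By Lemma 1, each rational $\vartheta>\theta$ belongs to all of them. If $\vartheta<\vartheta'<\theta$, then for large $k$ condition (20) implies $d(u)\le Cd(u)^{\vartheta'/\vartheta}$. This is impossible for small $d(u)>0$. Hence $\inf A_k\to\theta$.

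We claim that in (20) it suffices to consider step controls with rational values and breakpoints. Let $u$ satisfy (20). Discard $Z$ and the null sets on which the bounds defining $\delta(u)$ and $d^*(u,\hat u)$ fail. Split $[0,T]$ into $N$ equal cells. On each cell, let $u_N$ equal the value of $u$ at one of the remaining points of that cell.

Choose each point so that the deviation of $u$ from its mean over the cell is at most the average deviation. In one cell, choose instead a point $t$ with $u(t)\ne\hat u(t)$ and $\operatorname{dist}(t,Z)\ge d^*(u,\hat u)-1/N$. Then $u_N\to u$ in $L^1$ and $d(u_N)\to d(u)$. Also $\limsup\delta(u_N)\le\delta(u)$, because $\sigma[u_N]$ converges uniformly to the continuous function $\sigma[u]$. Finally, move each value of $u_N$ slightly to a rational point in the relative interior of the same face of $U$. This changes neither the normal cones nor $d^*(u_N,\hat u)$, and the claim follows.

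We now use standard facts of computable analysis (cf. [17]). Solutions of Lipschitz differential equations with computable data are computable, by Picard iteration. So are the maxima of computable functions on compact intervals, and their isolated zeros.

Let $u_\tau$ take the same sequence of values as $\hat u$, with the vector $\tau$ of switching times. Near the switching times of $\hat u$, the function $\tau\mapsto\delta(u_\tau)$ is computable. By (4) and Assumption 2, these switching times form an isolated zero of it. They are therefore computable, and hence so are $\hat\sigma$ and the points of $Z$.

It follows that $d(u)$ can be computed to any precision from a rational step control $u$. For $d^*$, note that on a cell where $u$ has the value $u^0$, one maximizes the computable $1$-Lipschitz function $\operatorname{dist}(t,Z)\,\mathbf 1_{\{\hat u(t)\ne u^0\}}$. Once $d(u)<1/k$ is verified, $\delta(u)$ can be computed too. Since the inequalities (20) are strict, the set $\{(k,\vartheta):\vartheta\in A_k\}$ is computably enumerable.

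Enumerate without repetition its elements with $\vartheta\in2^{-k}\mathbb Z\cap(0,2]$. Each $k$ occurs finitely often, and the least $\vartheta$ paired with it is within $2^{-k}$ of $\inf A_k$. So the second entries form a computable sequence with lower limit $\theta$. $\square$

## 4 An example

Take the program (6) with $\varrho\le1/3$, and $\Lambda=9$. It gives an explicit cubic functional $G_\varrho$ of $17$ controls. For $1/4<\varrho\le1/3$, the construction in part (b) has $b=3$ and yields the problem
$$
\min\Big\{G_\varrho(u)+\Big[\frac{S^3P^2}5-\frac{S^5P}3+\frac{S^7}7\Big]_{t=1}+\int_0^1t^7|u|_1\,dt\Big\},\qquad\dot x=u,\quad x(0)=0,\quad u(t)\in[0,1]^{17}.
$$
For all these $\varrho$, the solution is $\hat u=0$, every component of the switching function is $t^7$, and Assumptions 1–3 hold with $\nu=7$. Nevertheless, the sharp exponent
$$
\theta_1=\frac1{3+2\log_2(1/\varrho)}
$$
increases strictly with $\varrho$. For $\varrho=1/3$ the problem is rational and $\theta_1=\log2/\log72\approx0.1621$. This number is transcendental by the Gelfond–Schneider theorem.

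Likewise, the construction in part (c) with $k=4$ and $\varrho=1/6$ gives a rational problem with $18$ controls for which
$$
\theta_1=\frac14,\qquad\theta^*=\frac18+\frac{\log2}{4\log72}\approx0.1655 .
$$

Finally, let $\mathcal H\subset\mathbb N$ be the halting set. The number $\sum_{i\in\mathcal H}2^{-i-4}$ lies in $\Sigma_2\cap(0,1/6]$. By Theorem 1, for each of the two metrics there is a single rational problem, satisfying Assumptions 1–3, whose sharp exponent cannot be computed by any algorithm.
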